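# Oblivious and adaptive hedging of American options with transaction costs: a sharp prophet inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Under proportional transaction costs, the seller of an American option may need less capital if the buyer announces his exercise strategy in advance. We determine how much less. The market is a finite event tree with one stock, which is arbitrage-free when costs are ignored, and the costs of buying and selling are positive constants. For discounted payoffs in $[0,1]$, let $y$ be the upper hedging price and $x$ the largest cost of hedging an announced strategy. We prove that $y\le Kx(1-\log Kx)$ whenever $Kx\le1$, with an explicit $K$ depending only on the costs, and we show that this bound is best possible over all horizons for every $x$ and every level of costs. If liquidation at exercise is charged like any other trade, then $K=1$ and the bound is the prophet inequality of Hill and Kertz. If liquidation is free, as in Chalasani and Jha (2001), then $K>e$, and $K\to e$ as equal buying and selling costs tend to zero. For arbitrary non-negative payoffs, the worst ratio $y/x$ grows linearly with the horizon. With two stocks and free liquidation, no non-trivial bound independent of the horizon exists.

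**Key words** American options – transaction costs – randomized stopping times – oblivious hedge – adaptive hedge – prophet inequality – node-measures – rounding.

## 1 Introduction

This paper asks what the seller of an American option can save by learning the buyer's exercise strategy in advance. Without transaction costs she saves nothing. With proportional costs she is known to save something in certain examples. We find the largest possible saving in a general one-stock model. We first recall the two prices involved and what is known about them.

Chalasani and Jha (2001, Section 11) distinguish an *oblivious* hedge, which is one portfolio that works against every exercise strategy, from an *adaptive* hedge, which may depend on an announced strategy. The capital needed for the first is the upper hedging price $h_{\rm up}$. We write $h^*$ for the capital needed for the second. Their duality theorems express $h_{\rm up}$ as a maximum over randomized stopping times, and $h^*$ as the same maximum over ordinary ones. So the gap between the two prices is also the value of randomization. They show that it vanishes without costs, and give an example, in a market with arbitrage, where $h^*=2$ and $h_{\rm up}=3$.

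Bouchard and Temam (2005) extended the duality to general multi-asset markets, and gave conditions under which a representation by ordinary stopping times fails. Roux and Zastawniak (2009) found algorithms for $h_{\rm up}$ and for an optimal randomized stopping time. Both papers charge for liquidating the hedge at exercise, which Chalasani and Jha do not. Kociński (2001) and Tokarz and Zastawniak (2006) treat costs that are small for the given tree, where results close to the frictionless ones survive. To our knowledge, the possible size of the gap has not been studied.

The answer has a form familiar from optimal stopping. For a random sequence with values in $[0,1]$, let $x$ be the best expected reward of a stopping rule. Let $y$ be the expected maximum, which is the reward of a *prophet* who sees the future. Hill and Kertz (1983) showed that the possible pairs fill, up to its boundary, the region $x\le y\le\psi(x)$, where

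$$\psi(t):=t(1-\log t)\quad(0<t\le1),\qquad \psi(t):=1\quad(t\ge1),\qquad\psi(0):=0.$$

A randomized stopping time does not see the future, and in ordinary optimal stopping it gains nothing. Under transaction costs it can gain as much as a prophet, or more.

Our main result concerns one stock that is arbitrage-free when costs are ignored, with costs $\lambda>0$ for buying and $0<\mu<1$ for selling. For discounted payoffs in $[0,1]$,

$$h^*\le h_{\rm up}\le\psi(Kh^*),\tag{1.1}$$

and no smaller closed region contains the pairs $(h^*,h_{\rm up})$ of all such markets. If liquidation is charged in full, $K=1$. If it is free,

$$K=\max\left\{(1-\mu)^{-(1+\lambda)/\lambda},\ (1+\lambda)^{(1-\mu)/\mu}\right\}.\tag{1.2}$$

The supremum of $h_{\rm up}-h^*$ is $e^{-1/K}$. It does not tend to zero with the costs. With free liquidation and $\lambda=\mu\to0$, it tends to $e^{-1/e}\approx0.692$.

### 1.1 Outline of the paper

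Sections 2 and 3 describe the model and its dual variables. We allow any liquidation charge between zero and the full cost, so that the two conventions are treated together.

Section 4 contains the main step. We round a dual solution to one carried by an ordinary stopping time, and show that the loss is at most a factor $K$, however deep the tree. Section 5 deduces (1.1) and an $L^p$ inequality. Section 6 shows that both are sharp, even in markets that are complete when costs are ignored.

Section 7 proves that, for fixed costs, the worst ratio $h_{\rm up}/h^*$ over $n$ periods is of exact order $n$. Section 8 shows that with two stocks and free liquidation, $h_{\rm up}$ can be close to 1 while $h^*$ is close to 0. Section 9 gives examples showing why our assumptions are made, and Section 10 concludes.

The only outside result used in the proofs is strong duality of linear programming.

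## 2 Market model

We use a finite event tree with root $0$ and all leaves at time $n$. The immediate predecessor of a node $u$ is $u^-$, and its set of immediate successors is $u^+$. We write $u<v$ if $u$ is a strict ancestor of $v$. An **antichain** is a set of nodes no two of which are comparable. A **boundary** is an antichain that meets every path from the root to a leaf. Stopping times $\tau$ correspond to boundaries $I_\tau$.

All amounts are discounted. The stock price is $S(u)>0$ and the option pays $G(u)\ge0$ in cash. Shares are sold at $aS(u)$ and bought at $bS(u)$, where $a=1-\mu$ and $b=1+\lambda$. When the option is exercised, the hedge is liquidated at the prices $a_0S(u)$ and $b_0S(u)$ instead. Unless stated otherwise we assume

$$0<a\le a_0\le1\le b_0\le b,\qquad a<b_0,\qquad a_0<b.\tag{2.1}$$

**Free liquidation** is the case $a_0=b_0=1$, and **full liquidation** is the case $a_0=a$, $b_0=b$. Both satisfy (2.1) when $\lambda>0$ and $0<\mu<1$. Put

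$$J(u):=[aS(u),bS(u)],\qquad J_0(u):=[a_0S(u),b_0S(u)],$$

and define

$$\alpha:=\frac{b}{b-a_0},\qquad\beta:=\frac{a}{b_0-a},\qquad K:=\max\left\{\Big(\frac{a_0}{a}\Big)^{\alpha},\Big(\frac{b}{b_0}\Big)^{\beta}\right\}.\tag{2.2}$$

Thus $K=1$ exactly when liquidation is full, and (2.2) reduces to (1.2) when it is free.

**Definition 2.1** A market is **regular** if, at every non-terminal node $u$, the price $S(u)$ lies in the convex hull of the prices on $u^+$. It is **binary** if every non-terminal $u$ has either one successor, with price $S(u)$, or two successors, with $S(u)$ strictly between their prices.

A market that is arbitrage-free without costs is regular. A binary market is both arbitrage-free and complete without costs. In a regular market we fix transition probabilities that make $S$ a martingale.

### 2.1 Portfolios and hedging prices

As in the dual picture of Roux and Zastawniak (2009), we identify a holding of $B$ in cash and $\Delta$ shares with the affine function $\ell(s)=B+\Delta s$. A **portfolio** consists of an initial wealth $\ell_{0^-}\equiv x$ and a holding $\ell_u$, chosen at each non-terminal node $u$. It is **self-financing** if

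$$\ell_{u^-}\ge\ell_u\quad\text{on }J(u)\tag{2.3}$$

at each such node. It **covers** the option at $u$ if

$$\ell_{u^-}\ge G(u)\quad\text{on }J_0(u).\tag{2.4}$$

Evaluated at the endpoints of the intervals, these are the usual budget and domination constraints.

For a set $E$ of nodes, let $h(E)$ be the least $x\ge0$ for which some self-financing portfolio covers the option at every node of $E$. The oblivious and adaptive prices are

$$h_{\rm up}:=h(\text{all nodes}),\qquad h^*:=\max_\tau h(I_\tau).$$

We write $h_{\rm up}(G)$ and $h^*(G)$ when the payoff varies. Both are monotone and positively homogeneous in $G$, both are 1-Lipschitz in the maximum norm, and $h^*\le h_{\rm up}$.

## 3 Consistent pairs

For a node-function $q$, let $q^+(u):=\sum_{v>u}q(v)$ and $\bar q(u):=q(u)+q^+(u)$. For a set $A$ of nodes, let $q(A):=\sum_{u\in A}q(u)$.

**Definition 3.1** A pair $(q,y)$ of node-functions is **consistent** if at every node $u$

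$$q(u)\ge0,\qquad y(u)\in q(u)J_0(u),\qquad y^+(u)\in q^+(u)J(u).\tag{3.1}$$

Its **mass** is $\sum_uq(u)$, its **moment** is $\sum_uy(u)$, and its **value** is $\sum_uq(u)G(u)$. It is **normalized** if its mass is 1.

With free liquidation $y=qS$, and the normalized consistent pairs are the approximate martingale node-measures of Chalasani and Jha. The next proposition is their Theorems 9.1 and 9.3 in that case. For full liquidation, see Bouchard and Temam (2005). We include the proof to cover the intermediate cases.

**Proposition 3.2 (Duality)** *Let $E$ be a boundary or the set of all nodes. Then $h(E)$ is at least the value of any normalized consistent pair supported on $E$. In a regular market, $h(E)$ is the largest such value.*

*Proof* For $\ell(s)=B+\Delta s$, write $\ell[m,z]:=Bm+\Delta z$. By (2.3), (2.4) and (3.1),

$$\ell_{u^-}[\bar q(u),\bar y(u)]\ge q(u)G(u)+\sum_{v\in u^+}\ell_u[\bar q(v),\bar y(v)].$$

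Iterating from the root gives $x\ge\sum_uq(u)G(u)$.

For the second statement, drop the constraint $x\ge0$. Then $h(E)$ is given by a feasible linear program, in which each of (2.3) and (2.4) consists of two inequalities, one at each end of an interval. Multipliers $m_1,m_2\ge0$ at endpoints $s_1,s_2$ enter the dual only through the vector $(m_1+m_2,\ m_1s_1+m_2s_2)$. Call this vector $(m(u),z(u))$ for (2.3) and $(q(u),y(u))$ for (2.4), setting it to zero where the constraint is absent.

The dual equations for $\ell_u$ and for $x$ are

$$(m,z)(u)=\sum_{v\in u^+}\big((q,y)(v)+(m,z)(v)\big),\qquad q(0)+m(0)=1.$$

So $(m,z)=(q^+,y^+)$, and the dual solutions are exactly the normalized consistent pairs supported on $E$. One such pair has $y=qS$, with $q$ the law of the martingale stopped on a boundary contained in $E$. Its value is non-negative, so dropping $x\ge0$ was harmless. Strong duality (Schrijver, 1986) finishes the proof. ■

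## 4 Rounding a consistent pair

Fix a regular market, a normalized consistent pair $(q,y)$ and an antichain $A$. Let $\tau$ stop on $A$, and at time $n$ on paths that miss $A$. Nodes strictly before $I_\tau$ are called **inner**. For $u$ inner or in $I_\tau$, put

$$w(u):=\sum_{v\in A,\ v\ge u}\bar q(v).$$

Then $w(u)\le\bar q(u)$, and $w(u)\le q^+(u)$ if $u$ is inner.

We want a consistent pair on $I_\tau$ that gives $A$ a share comparable to $w(0)$. Moving all the mass below a node of $A$ onto that node may violate (3.1) at its ancestors, and each repair costs a factor. These factors can be controlled if we preserve the *moment* of every subtree and let the error appear in its *mass*.

### 4.1 The construction

A pair is **consistent from $u$** if it vanishes outside the subtree rooted at $u$ and satisfies (3.1) on that subtree. Such pairs form a convex cone.

Let $u$ be inner, and let $P_u$ be the law of the node at which the martingale started at $u$ meets $I_\tau$. For $c\in[a_0,b_0]$ and $m\ge0$, the pair $(mP_u,\ cmSP_u)$ is consistent from $u$. It has mass $m$ and moment $cmS(u)$. We call it a **$c$-filler** at $u$.

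Working back from $I_\tau$, we define pairs $(q_u,y_u)$ that are supported on $I_\tau$ and consistent from $u$. The pair at $u$ will have moment $\bar y(u)$ and mass $\bar q(u)+\xi(u)$, for an error $\xi(u)$.

*Nodes of $I_\tau$.* If $\bar q(u)=0$, take the zero pair. Otherwise $M:=\bar y(u)/\bar q(u)$ lies in $J(u)$. Let $s$ be the point of $J_0(u)$ nearest to $M$. Place moment $\bar y(u)$ and mass $\bar y(u)/s$ at $u$. This mass equals $t\bar q(u)$, where

$$t:=M/s\in[a/a_0,\ b/b_0].\tag{4.1}$$

If $u\notin A$, then $u$ is a leaf and $t=1$.

*Inner nodes.* There are three steps.

1. Add the pairs of the successors of $u$. The sum has moment $y^+(u)$ and mass $q^+(u)+\xi^\circ(u)$, where $\xi^\circ(u):=\sum_{v\in u^+}\xi(v)$.

2. For this moment, the masses allowed by (3.1) at $u$ form the interval
$$\left[\frac{y^+(u)}{bS(u)},\ \frac{y^+(u)}{aS(u)}\right],$$
which contains $q^+(u)$. Let $q^+(u)+\xi(u)$ be its point nearest to $q^+(u)+\xi^\circ(u)$. Then $\xi(u)$ lies between $0$ and $\xi^\circ(u)$. Multiply the sum by a factor $\theta(u)\in(0,1]$ and add a filler of moment $(1-\theta(u))y^+(u)$, so that the mass becomes $q^+(u)+\xi(u)$. The factor and the filler are specified below.

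3. Add a filler of mass $q(u)$ and moment $y(u)$. It exists because $y(u)\in q(u)J_0(u)$.

To complete step 2, put

$$r(u):=\frac{q^+(u)+\xi^\circ(u)}{q^+(u)+\xi(u)}>0,$$

with $r(u):=1$ if $q^+(u)=0$. If $r=1$, take $\theta=1$.

If $r<1$, the target mass is $y^+(u)/(bS(u))$, and we use an $a_0$-filler. The equation for the mass is $\theta r+(1-\theta)b/a_0=1$.

If $r>1$, the target mass is $y^+(u)/(aS(u))$, and we use a $b_0$-filler. The equation is $\theta r+(1-\theta)a/b_0=1$.

Solving gives

$$\frac1{\theta}=\begin{cases}1+(\alpha-1)(1-r)&\text{if }r\le1,\\[2pt] 1+(\beta+1)(r-1)&\text{if }r\ge1.\end{cases}\tag{4.2}$$

Finally, let $(\hat q,\hat y)$ be the pair at the root divided by its mass $1+\xi(0)$. It is normalized, consistent and supported on $I_\tau$.

### 4.2 The loss

Induction from (4.1) shows that

$$\frac a{a_0}\,w(u)\le w(u)+\xi(u)\le\frac b{b_0}\,w(u),\tag{4.3}$$

and that the same holds for $\xi^\circ(u)$ at inner nodes. In particular, both errors vanish where $w(u)=0$.

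**Theorem 4.1 (Rounding)** *The rounded pair satisfies $\hat q(A)\ge w(0)/K$.*

*Proof* Define

$$f(t):=\max\{t^{1-\alpha},\ t^{1+\beta}\},\qquad t>0.$$

This function is convex. It equals the first power for $t\le1$ and the second for $t\ge1$, and $f(t)\ge\max\{1,t\}$. The two lines in (4.2) are the tangents at 1 of the two powers, so

$$1/\theta(u)\le f(r(u)).\tag{4.4}$$

Also, by (2.2), $K$ is the maximum of $f(t)/t$ over the interval in (4.1).

We claim that, whenever $w(u)>0$,

$$K\,q_u(A)\ge w(u)\,f\!\left(1+\frac{\xi(u)}{w(u)}\right).\tag{4.5}$$

For $u\in A$ this reads $Kt\ge f(t)$, which holds by the previous remark.

Let $u$ be inner, assume (4.5) at its successors, and omit the argument $u$. Fillers can only add mass to $A$, and $w$ and $\xi^\circ$ are sums over the successors. Hence Jensen's inequality gives

$$K\,q_u(A)\ge\theta\sum_{v\in u^+}K\,q_v(A)\ge\theta\,w\,f(1+\xi^\circ/w).\tag{4.6}$$

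Put $r':=(w+\xi^\circ)/(w+\xi)$. We have

$$r-1=\frac{\xi^\circ-\xi}{q^++\xi},\qquad r'-1=\frac{\xi^\circ-\xi}{w+\xi},\qquad 0<w+\xi\le q^++\xi.$$

So $r$ lies between 1 and $r'$, and $1/\theta\le f(r')$ by (4.4). Since $\xi$ lies between $0$ and $\xi^\circ$, the numbers $r'$ and $1+\xi/w$ lie on the same side of 1. Their product is $1+\xi^\circ/w$. Therefore

$$f(1+\xi^\circ/w)=f(r')\,f(1+\xi/w).$$

Substituting in (4.6) proves (4.5).

The theorem is trivial if $w(0)=0$. Otherwise $0<w(0)\le1$, so

$$1+\xi(0)\le\max\{1,\ 1+\xi(0)/w(0)\}\le f\big(1+\xi(0)/w(0)\big).$$

Divide (4.5) at the root by $1+\xi(0)$. ■

## 5 Bounds on the upper hedging price

Theorem 4.1 plays the role of a weak-type maximal inequality. Integrating over level sets, as in Doob (1953) and Blackwell and Dubins (1963), turns it into bounds for general payoffs.

**Theorem 5.1 (Oblivious versus adaptive hedging)** *In a regular one-stock market satisfying (2.1), every payoff $G\ge0$ satisfies*

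$$h_{\rm up}(G)\le\int_0^\infty\min\big\{1,\ K\,h^*(\mathbf 1_{G>t})\big\}\,dt.\tag{5.1}$$

*In particular, if $0\le G\le1$ then*

$$h_{\rm up}\le\psi(Kh^*),\qquad h_{\rm up}-h^*\le e^{-1/K},\tag{5.2}$$

*and for every $G\ge0$ and $p>1$,*

$$h_{\rm up}(G)\le\frac p{p-1}\,\big(K\,h^*(G^p)\big)^{1/p}.\tag{5.3}$$

*Proof* Let $(q,y)$ attain $h_{\rm up}(G)$ in Proposition 3.2, so that

$$h_{\rm up}(G)=\int_0^\infty q(\{G>t\})\,dt.$$

Fix $t$, and let $A$ consist of the nodes of $\{G>t\}$ that have no strict ancestor in that set. By Theorem 4.1 and Proposition 3.2,

$$q(\{G>t\})\le w(0)\le K\hat q(A)\le K\,h^*(\mathbf 1_{G>t}).$$

Since $q$ has mass 1, this proves (5.1).

Next, $h^*(\mathbf 1_{G>t})\le t^{-p}h^*(G^p)$ for every $p\ge1$. For $p>1$, integration over $(0,\infty)$ gives (5.3). For $p=1$ and $G\le1$, integration over $(0,1)$ gives the first inequality of (5.2). The function $\psi(Kx)-x$ is largest at $x=e^{-1/K}/K$, where it equals $e^{-1/K}$. This gives the second. ■

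**Remark 5.2** With free liquidation we always have $K>e$. To see this, put $t=1/\alpha=1-1/b$ and suppose that $a^{-\alpha}\le e$. Then

$$1/\beta=1/a-1\le e^t-1<-\log(1-t)=\log b,$$

so $b^\beta>e$. Both terms of (1.2) tend to $e$ as $\lambda=\mu\to0$. For $\lambda=\mu=0.01$ we get $K\approx2.76$ and $e^{-1/K}\approx0.696$.

## 6 Extremal markets

We now show that Theorem 5.1 cannot be improved for any choice of costs. It is convenient to describe only the nodes that matter and to add the others afterwards.

### 6.1 Skeletons

A **skeleton** is a finite rooted tree with positive prices and non-negative payoffs, whose leaves may have different depths. Each non-terminal node has either one successor, at any price, or two successors whose prices lie strictly on either side of its own.

A **safe hedge** for a boundary $E$ of a skeleton is a self-financing portfolio that covers the option on $E$ and has $\ell_u\ge0$ on $J_0(u)$ at every node $u$ strictly before $E$.

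**Lemma 6.1 (Completing a skeleton)** *Suppose every boundary of a skeleton has a safe hedge with initial wealth $x$. Let $\varepsilon>0$, and let $n$ be at least the depth of the skeleton. Then the skeleton extends to a binary $n$-period market, with zero payoff at the new nodes, in which $h^*\le x+\varepsilon$. Consistent pairs on the skeleton remain consistent when extended by zero.*

*Proof* If $u$ has a single successor $v$ and $S(v)\ne S(u)$, give it a second successor with price $S(u)-\eta(S(v)-S(u))$, where $\eta>0$ is small. Extend every leaf to time $n$ at a constant price. The result is binary, and the statement about pairs is clear.

Given $\tau$, let $E$ consist of the skeleton nodes in $I_\tau$, together with the skeleton leaves that have no such node on their path. This is a boundary of the skeleton. Follow its safe hedge, and stop trading on reaching $E$ or a new node.

This portfolio covers the option on $E$, and on the constant extensions of leaves in $E$. Any other node of $I_\tau$ lies on a side branch attached to a node $u$ strictly before $E$. The price there is within $O(\eta)$ of $S(u)$, and $\ell_u\ge0$ on $J_0(u)$. So the shortfall is $O(\eta)$. There are finitely many boundaries $E$, so for small $\eta$ an extra $\varepsilon$ in cash removes every shortfall. ■

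There are two **directions** of trade, each described by three numbers:

$$\text{long: }(c,c_0,\gamma)=(b,a_0,\alpha),\qquad\text{short: }(c,c_0,\gamma)=(a,b_0,-\beta).$$

In both cases $\gamma=c/(c-c_0)$. A change of price by a factor $\rho$ is **favourable** if $\gamma(\rho-1)\ge0$. The **full position** of size $x\ge0$ at $u$ is the affine function equal to $0$ at $c_0S(u)$ and to $x$ at $cS(u)$. It is non-negative on $J_0(u)$.

**Lemma 6.2 (Full positions)** *Cash $x$ can be exchanged for the full position of size $x$. After a favourable move by a factor $\rho$ to a node $v$, this position is non-negative on $J_0(v)$ and equals $x(1+\gamma(\rho-1))$ at $cS(v)$. It can then be exchanged for the full position of that size at $v$.*

*Proof* The maximum of the full position on $J(u)$ is $x$, which gives the first statement. At $c\rho S(u)$ the position equals $x(c\rho-c_0)/(c-c_0)=x(1+\gamma(\rho-1))$. Its minimum on $J_0(v)$ is taken at $c_0\rho S(u)$ and is non-negative.

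The old position minus the new one vanishes at the endpoint $cS(v)$ of $J(v)$. It is non-negative at $c_0S(v)$, which is a different point of $J(v)$. Being affine, it is non-negative on all of $J(v)$. ■

### 6.2 Sharpness

**Theorem 6.3 (The region is exact)** *Fix any costs satisfying (2.1). If $0<x\le y<\psi(Kx)$, there is a binary market with a payoff $0\le G\le1$ such that $h^*=x$ and $h_{\rm up}=y$. Moreover, the constants $e^{-1/K}$ in (5.2) and $\frac p{p-1}K^{1/p}$ in (5.3) are best possible.*

*Proof* The plan is to let the price oscillate about a slowly moving level, with one exercise node in each oscillation. An adaptive seller can use small moves to make her cash grow, and can use the last large move to multiply it by nearly $K$. The dual solution spreads its mass over all the exercise nodes.

Call one direction $(c,c_0,\gamma)$ the *growth* direction and the other $(\tilde c,\tilde c_0,\tilde\gamma)$ the *payout* direction. By (2.2), we can assign these names so that

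$$K=(\tilde c_0/c)^{\tilde\gamma}.$$

Take $\rho$ close to 1 with $\delta:=\gamma(\rho-1)>0$, and take a large integer $k$. Put $R:=\rho\tilde c_0/c$ if $K>1$, and $R:=1$ if $K=1$. If $K>1$, then $\tilde c_0$ lies strictly between $c$ and $\tilde c$. So in both cases $R$ lies between 1 and $\tilde c/c$ when $\rho$ is close enough to 1. Put

$$K':=\big(1+\tilde\gamma(R^{1/k}-1)\big)^k.$$

Then $K'\ge1$, and $K'\to K$ as $\rho\to1$ and $k\to\infty$.

Choose $x_0\in(0,x)$ with $\psi(Kx_0)>y$. Let $x_j:=x_0(1+\delta)^j$ and $M_j:=\rho^j$, and let $N$ be the first index with $x_N\ge1$.

*The skeleton.* It is a single path, made of rounds $j=0,\dots,N-1$. Round $j$ starts at a node $v_j$ with price $M_j/\tilde c$, and continues as follows.

1. The price is multiplied $k$ times by $R^{1/k}$.
2. It moves to $M_j/c$, at a node $v_j'$.
3. It moves to $M_{j+1}/c$, at a node $u_j$.
4. It moves to $M_{j+1}/\tilde c$, at the node $v_{j+1}$.

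After $v_N$ comes a leaf $u_N$ with price $M_N$. The moves in 1 and 2 are favourable for the payout direction. The move in 3 is favourable for the growth direction. The payoff is

$$G(u_j):=\min\{1,K'x_j\},\qquad0\le j\le N,$$

and zero elsewhere.

*Safe hedges.* Suppose the seller has cash $x_j$ at $v_j$. She can wait until $v_j'$, take the full position in the growth direction, and hold it through $u_j$. At $v_{j+1}$ she closes it at the price $\tilde cS(v_{j+1})=M_{j+1}=cS(u_j)$. By Lemma 6.2 this is safe, and leaves her with cash $x_{j+1}$. So she can reach any $v_j$ with cash $x_j$, starting from $x_0$.

This covers $u_N$, and it covers every $u_j$ if $K=1$. Suppose $K>1$ and the boundary is $\{u_j\}$ with $j<N$. At $v_j$ she takes the full position in the payout direction and renews it after each of the $k$ small moves. By Lemma 6.2, the last of these positions equals $K'x_j$ at the point

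$$\tilde cRS(v_j)=RM_j=\tilde c_0S(u_j).$$

She holds it through $v_j'$, which is safe because the move to $v_j'$ is favourable. Its minimum on $J_0(u_j)$ is taken at $\tilde c_0S(u_j)$, so it covers $G(u_j)$.

All other boundaries have zero payoff and are hedged by cash. Lemma 6.1 therefore gives a binary market with $h^*\le x$.

*A consistent pair.* Let $\pi:=\delta/\rho$, which lies in $(0,1)$ for $\rho$ close to 1. For $j<N$ put

$$q(u_j):=\pi(1-\pi)^j,\qquad y(u_j):=c_0S(u_j)q(u_j).$$

Put $q(u_N):=(1-\pi)^N$ and $y(u_N):=M_Nq(u_N)$. The choice of $\pi$ gives

$$M_j=\pi\,c_0M_{j+1}/c+(1-\pi)M_{j+1}.$$

By backward induction, $y^+/q^+$ equals $M_j$ at the nodes from $v_j$ to $v_j'$, equals $M_{j+1}$ at $u_j$, and equals $M_N$ at $v_N$. At each of these nodes the price lies between $(y^+/q^+)/b$ and $(y^+/q^+)/a$. So the pair is consistent, and it is normalized.

Let $Z$ be geometric, with $\mathbb P(Z=j)=\pi(1-\pi)^j$ for $j\ge0$. The value of the pair is

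$$\mathbb E\min\{1,\ K'x_0(1+\delta)^Z\}.$$

As $\rho\to1$, the variable $Z\log(1+\delta)$ converges in law to a standard exponential. So as $\rho\to1$ and $k\to\infty$, the value tends to

$$\int_0^\infty e^{-t}\min\{1,Kx_0e^t\}\,dt=\psi(Kx_0)>y.$$

We can thus arrange that $h^*\le x$ and $h_{\rm up}>y$.

*Exact values.* Change the payoff at the root to $x$, and multiply all other payoffs by $\zeta\in[0,1]$. Then $h^*=x$ for every $\zeta$. The price $h_{\rm up}$ is continuous in $\zeta$, equals $x$ at $\zeta=0$, and exceeds $y$ at $\zeta=1$. So it equals $y$ for some $\zeta$.

Taking $x=e^{-1/K}/K$ shows that $e^{-1/K}$ is best possible. For (5.3), return to the original payoff $G$, with $x_0<1/K$, and consider $H:=G^{1/p}$. We can make $h^*(H^p)$ at most $x_0+\varepsilon$ for any $\varepsilon>0$. The value of the same pair for $H$ tends to

$$\int_0^\infty e^{-t}\min\{1,Kx_0e^t\}^{1/p}\,dt=\frac p{p-1}(Kx_0)^{1/p}-\frac{Kx_0}{p-1}.$$

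Now let $x_0\to0$. ■

## 7 Dependence on the horizon

Theorem 6.3 shows that $h_{\rm up}/h^*$ is unbounded. We now find its order of growth in $n$. Define

$$\varepsilon_0:=\max\Big\{1-\frac a{a_0},\ \frac b{b_0}-1\Big\},\qquad L:=\frac{a_0}a\,\varepsilon_0\max\{\alpha-1,\ \beta+1\},$$

$$C:=\frac{a_0b}{ab_0}\,e^{1+2L},\qquad\kappa:=\frac{a(b-a_0)}{8(b^2-aa_0)}.$$

**Theorem 7.1 (The worst ratio is linear)** *Fix costs satisfying (2.1). In every regular $n$-period market with one stock and $G\ge0$,*

$$h_{\rm up}\le C(n+1)\,h^*.$$

*The supremum of $h_{\rm up}/h^*$ over binary $n$-period markets is at least $1+\kappa\lfloor n/4\rfloor$.*

*Proof of the upper bound.* Let $(q,y)$ attain $h_{\rm up}$. We apply the rounding of Section 4 to a random antichain. Sampling with scaled-down probabilities and then removing conflicts is a standard device; see Chekuri et al. (2014).

First fix an antichain $A$ and a node $v\in A$ with $q(v)>0$. Let $0=u_0<\dots<u_k=v$ be its path, and put $\sigma_i:=w(u_i)-w(u_{i+1})$. By (4.3) we have $q^++\xi\ge(a/a_0)q^+$. So (4.2) gives

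$$\log\frac1{\theta(u_i)}\le\frac{a_0}a\max\{\alpha-1,\beta+1\}\,\frac{|\xi^\circ(u_i)|-|\xi(u_i)|}{q^+(u_i)}.$$

Also by (4.3), $|\xi^\circ(u_i)|\le|\xi(u_{i+1})|+\varepsilon_0\sigma_i$. Since $\bar q(u_{i+1})\le q^+(u_i)\le\bar q(u_i)$, it follows that

$$\frac{|\xi^\circ(u_i)|-|\xi(u_i)|}{q^+(u_i)}\le\frac{|\xi(u_{i+1})|}{\bar q(u_{i+1})}-\frac{|\xi(u_i)|}{\bar q(u_i)}+\frac{\varepsilon_0\sigma_i}{q^+(u_i)}.$$

Sum over $i<k$ and use $|\xi(v)|\le\varepsilon_0\bar q(v)$. The mass first placed at $v$ is at least $(a/a_0)\bar q(v)$, and the final normalization divides by at most $b/b_0$. Hence

$$\hat q(v)\ge\frac{ab_0}{a_0b}\,\bar q(v)\exp\Big(-L-L\sum_{i<k}\frac{\sigma_i}{q^+(u_i)}\Big).\tag{7.1}$$

Now mark each node $u$ with $\bar q(u)>0$ independently, with probability $q(u)/((n+1)\bar q(u))$. Let $A$ be the set of marked nodes with no marked strict ancestor. Then

$$\mathbb P(v\in A)\ge\frac{q(v)}{(n+1)\bar q(v)}\Big(1-\frac1{n+1}\Big)^n\ge\frac{q(v)}{e(n+1)\bar q(v)}.$$

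On this event, $\sigma_i$ is at most the sum of $\bar q(u)$ over the marked nodes in the subtrees of the successors of $u_i$ other than $u_{i+1}$. That sum is independent of the event, and its mean is at most $q^+(u_i)/(n+1)$.

So the sum in (7.1) has conditional mean at most 1. By Jensen's inequality,

$$\mathbb E\,\hat q(v)\ge\frac{q(v)}{C(n+1)}.$$

Every realization of $\hat q$ has value at most $h^*$. Multiplying by $G(v)$ and summing over $v$ proves the bound.

*Proof of the lower bound.* We construct skeletons $H_j$ of depth $4j$ with two properties. Every boundary has a safe hedge with initial wealth 1, and some normalized consistent pair has value $1+j\kappa$. Lemma 6.1 then gives the result. For $H_0$, take one node with payoff 1.

Given $H_j$, put

$$z:=aa_0/b,\qquad m:=(a+z)/2,\qquad M_1:=a,\qquad M_2:=2b-m,$$

so that $z<m<a$. The new skeleton begins with five nodes.

| Node | Predecessor | Price | Payoff |
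|---|---|---|---|
| $0$ | – | $1$ | $0$ |
| $u'$ | $0$ | $m/a$ | $0$ |
| $u$ | $u'$ | $a/b$ | $m-z$ |
| $v_1$ | $u$ | $M_1/a$ | $0$ |
| $v_2$ | $0$ | $M_2/a$ | $0$ |

Note that $S(u')<1<S(v_2)$. Below each $v_i$ attach a copy of $H_j$. Scale its prices so that its pair has moment $M_i$, and multiply its payoffs by $M_i-z$.

With initial wealth $b-z$, the seller buys one share at the root and holds $\ell(s)=s-z$. All five prices are at least $a/b$, so $\ell\ge0$ on $J_0$ at all five nodes. If $u$ is on the boundary, she sells at $u'$ and is left with $m-z=G(u)$. If she reaches $v_i$ with the share, she sells it there and is left with $M_i-z$, which pays for a safe hedge of the copy. So every boundary has a safe hedge with initial wealth $b-z$.

For the pair, put mass $1/4$ and moment $z/4$ at $u$. Add $1/4$ times the pair of the first copy and $1/2$ times the pair of the second. The ratio $y^+/q^+$ is then as follows.

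- At $v_i$ it is $M_i=aS(v_i)$.
- At $u$ it is $a=bS(u)$.
- At $u'$ it is $m=aS(u')$.
- At the root it is $b$.

Since also $z=a_0S(u)$, the pair is consistent. Its value is

$$\frac{m-z}4+(1+j\kappa)\Big(\frac{M_1-z}4+\frac{M_2-z}2\Big)=\frac{m-z}4+(1+j\kappa)(b-z).$$

Divide all payoffs by $b-z$. Since $(m-z)/(4(b-z))=\kappa$, the result is $H_{j+1}$. ■

## 8 The case of two stocks

With several stocks, holdings are affine functions of the price vector, and $J(u)$ and $J_0(u)$ are products of intervals. Proposition 3.2 holds with the same proof, using the vertices of these boxes. So does Lemma 6.1 for skeletons that are paths. The completed market is again arbitrage-free without costs.

With full liquidation, Theorem 5.1 holds for any number of stocks, with $K=1$. Indeed, one can place $(\bar q(u),\bar y(u))$ unchanged at each node of $I_\tau$. No errors arise, and only steps 1 and 3 of the construction are needed, with one filler constant for each stock.

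With free liquidation the situation is different, because an unrealized gain on one stock can support a position in the other.

**Theorem 8.1 (Two stocks)** *Consider two stocks with the same costs $\lambda>0$ and $0<\mu<1$, and free liquidation. Put*

$$g:=\max\Big\{\frac{\mu(1+\lambda)}{\lambda(1-\mu)},\ \frac{\lambda(1-\mu)}{\mu(1+\lambda)}\Big\}\ge1.$$

*For each $\varepsilon>0$ there is a constant $D$ with the following property. For every $k\ge1$ there is a $(2k+1)$-period market, arbitrage-free without costs, and a payoff equal to the indicator of one node, such that*

$$h_{\rm up}\ge1-\varepsilon,\qquad h^*\le\frac D{g+g^2+\dots+g^k}.$$

Thus (1.1) fails for every finite $K$. When $g>1$, for example when $\lambda=\mu$, the ratio $h_{\rm up}/h^*$ can be exponential in the horizon.

*Proof* Label the numbers $1/b$ and $1/a$ as $s_-$ and $s_+$ so that $|s_+-1|=g\,|s_--1|$. A stock can be bought for 1 when its price is $1/b$, and sold for 1 when its price is $1/a$. We trade only in this way, so the holding always has the form

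$$\ell(s)=x+\Delta^1(s^1-1)+\Delta^2(s^2-1).$$

Call $\Delta^i(S^i-1)$ the *contribution* of stock $i$. When its price is $s_-$, we can open a position with any negative contribution $-c$. When the price has moved to $s_+$, the contribution is $gc$ and the position can be closed.

The skeleton is a path. It begins with $k$ rounds of two nodes each, with prices

$$(s_-,s_+),(s_+,s_+);\quad(s_+,s_-),(s_+,s_+);\quad(s_-,s_+),(s_+,s_+);\quad\dots$$

Let $c_0:=0$ and $c_j:=g(x+c_{j-1})$. At the first node of round $j$, the position from the previous round contributes $c_{j-1}$. The seller opens a position in the stock priced at $s_-$, with contribution $-(x+c_{j-1})$. Her holding is then worth 0, so it is safe. At the second node she closes the old position, and the new one contributes $c_j$. After $k$ rounds she holds a single stock, which contributes $c_k=x(g+\dots+g^k)$.

Two more nodes $u<v$ follow, at which the other stock has price 1. At $u$, the stock she holds has price $1+\delta(s_+-1)$, where $0<\delta<1$. At $v$, its price is the endpoint of its bid–ask interval at $u$ that lies on the other side of 1. Let $G$ be the indicator of $u$.

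The holding is worth at least $\delta c_k$ at $u$. So the initial wealth $x=1/(\delta(g+\dots+g^k))$ gives a safe hedge for every boundary. By Lemma 6.1 we can complete the skeleton so that $h^*\le2x$.

Now put masses on $u$ and $v$ with total 1 and mean price $(1,1)$. This gives a consistent pair, since $S(v)\in J(u)$ and $(1,1)$ lies in $J$ at all earlier nodes. The mass at $u$ does not depend on $k$, and tends to 1 as $\delta\to0$. Fix $\delta$ so that this mass is at least $1-\varepsilon$, and take $D=2/\delta$. ■

## 9 Examples

Both examples have one stock, two periods and free liquidation. They show that our two standing assumptions cannot simply be dropped.

**Example 9.1** *(One-sided costs.)* Let $\lambda=0$ and $0<\mu<1$, so that (2.1) fails. Take a path with prices $1$, $1+\delta$ and $a(1+\delta)$, where $\delta>0$ is small. Let the payoff be 1 at the middle node and 0 elsewhere.

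The holding $(s-1)/\delta$ costs nothing at the root and is a safe hedge for the middle node. So after completion $h^*$ is as small as we wish. On the other hand, masses on the last two nodes with mean price 1 form a consistent pair, and the mass at the middle node tends to 1 as $\delta\to0$. Hence $(h^*,h_{\rm up})$ can be arbitrarily close to $(0,1)$. The case $\mu=0<\lambda$ is symmetric. ■

**Example 9.2** *(Need for regularity.)* Let the root have price 1 and a single successor $u$ with price $\sqrt b$. Let $u$ have successors $v$ and $v'$ with prices $b^{3/2}$ and $b-\eta$, where $\eta>0$ is small.

The process equal to $b$ at times 0 and 1, and to $S$ at time 2, stays between the bid and ask prices. It is a martingale under a strictly positive measure. So the market has no arbitrage once costs are charged, although it is not regular.

Let $G$ be the indicator of $v$. The holding $(s-b+\eta)/(b^{3/2}-b+\eta)$ covers the option at time 2 and costs $O(\eta)$ at the root. Hence $h^*=O(\eta)$. But masses on $u$ and $v$ with mean price $b$ form a consistent pair, so $h_{\rm up}\ge1/(1+\sqrt b)$.

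Here the adaptive hedge is insolvent at $u$ and recovers later. This is the deferred solvency studied by Roux and Zastawniak (2014). ■

## 10 Concluding Remarks

For one stock in a regular market, we have found the exact trade-off between the oblivious and adaptive prices of a bounded option, and the order of their worst ratio over $n$ periods. The convention for liquidation is usually chosen for convenience, but here it affects the answer. It moves $K$ from 1 to more than $e$, and with two stocks it decides whether any bound independent of the horizon exists.

Several questions remain. The constants $\kappa$ and $C$ in Theorem 7.1 do not match, and we do not know the exact region for a fixed horizon. The extremal markets of Section 6 depend on the costs, with many price moves that are small compared with the spread. It would be useful to know how much of the gap survives on a lattice with fixed up and down factors, or for puts and other standard payoffs.

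## References

Blackwell, D. and Dubins, L. (1963). A converse to the dominated convergence theorem. *Illinois J. Math.*, 7:508–514.

Bouchard, B. and Temam, E. (2005). On the hedging of American options in discrete time markets with proportional transaction costs. *Electron. J. Probab.*, 10:746–760.

Chalasani, P. and Jha, S. (2001). Randomized stopping times and American option pricing with transaction costs. *Mathematical Finance*, 11(1):33–77.

Chekuri, C., Vondrák, J., and Zenklusen, R. (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 43(6):1831–1879.

Doob, J. L. (1953). *Stochastic Processes*. Wiley.

Hill, T. P. and Kertz, R. P. (1983). Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. Amer. Math. Soc.*, 278:197–207.

Kociński, M. (2001). Pricing of the American option in discrete time under proportional transaction costs. *Math. Methods Oper. Res.*, 53:67–88.

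Roux, A. and Zastawniak, T. (2009). American options under proportional transaction costs: pricing, hedging and stopping algorithms for long and short positions. *Acta Appl. Math.*, 106:199–228. arXiv:0709.1589.

Roux, A. and Zastawniak, T. (2014). American options with gradual exercise under proportional transaction costs. *Int. J. Theor. Appl. Finance*, 17(8). arXiv:1308.2688.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Tokarz, K. and Zastawniak, T. (2006). American contingent claims under small proportional transaction costs. *J. Math. Econom.*, 43(1):65–85.
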